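# Locally Valid Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A moment condition may be right for one part of a population and wrong for another. This paper studies models in which at most $s$ moment conditions fail at each covariate value. Which ones fail is unknown and may change with the covariates, and violations may be arbitrarily small. The moment functions are bounded and Lipschitz, may be nonlinear, and must strongly identify the parameter after any $2s$ of them are deleted.

With $N$ groups of $T\ge 4s+2$ observations, a common parameter can be estimated at rate $T^{-1/2}N^{-1/(4s+2)}$. The same estimator attains the parametric rate if a fixed share of groups have $s$ violations at least of the order of the within-group noise. With $r$ continuous covariates, a $\gamma$-smooth parameter, $\beta$-smooth violations ($\beta\le\gamma$), and regularity conditions on the design and Jacobian, the pointwise rate is $n^{-1/(2+r/\bar\beta)}$. Here $\bar\beta$ is the harmonic mean of $\gamma$ and $\beta$ with weights $1$ and $2s$. Matching minimax lower bounds hold in a simple location model. In that model, selecting moments on one subsample and pooling them with nonnegative weights on another is inconsistent for fixed $T$.

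**Keywords:** Invalid Moments; Heterogeneous Parameters; Minimax Rates; Incidental Parameters

## 1 Introduction

Empirical researchers often have several ways to identify the same parameter and full confidence in none of them. An instrument may be excludable in cities but not in villages. An eligibility cutoff may be manipulated in a few districts. The natural response is to find out where each restriction holds and use it only there.

Nekipelov, Novosad, and Ryan (2019) build this response into their moment forests. A tree grown on one subsample looks for regions where the model fits and gives a null label to the rest. A second subsample estimates the parameters. They argue that the first step can be ignored when valid and invalid regions are well separated. But the violations that most threaten an estimate are those too small to detect locally, because their biases accumulate when regions are pooled. This paper asks what can be learned without separation.

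Informally, there are $L$ moment functions, and at every $z$,

$$E[\rho_j(W;\theta(z))\mid Z=z]=0\quad\text{for all but at most } s \text{ indices } j. \tag{1.1}$$

The exceptional indices depend on $z$ in an unknown way, so every one of the $L$ restrictions may be false in the population as a whole. Throughout, the moment functions are bounded and Lipschitz, and any two parameter values are separated by at least $2s+1$ of them at each $z$.

The paper makes three contributions. The first concerns a common parameter and $N$ groups of $T\ge4s+2$ observations. Suppose a fixed share of groups have $d\le s$ violations of order at least $T^{-1/2}$; taking $d=0$ imposes nothing. One estimator, which does not know $d$, has risk of order at most

$$T^{-1/2}\,N^{-1/(4(s-d)+2)}. \tag{1.2}$$

It is consistent for fixed $T$, although no group can then be reliably classified. It also improves as more violations become large, and it reaches $(NT)^{-1/2}$ when $d=s$.

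The second concerns a heterogeneous parameter and $r$ continuous covariates. Let $\theta(\cdot)$ have smoothness $\gamma$ and let the violations have smoothness $\beta$. Under regularity conditions on the design and Jacobian, $\theta(z)$ can be estimated at a point at rate

$$n^{-1/(2+r/\bar\beta)},\qquad \frac1{\bar\beta}=\frac{1}{2s+1}\cdot\frac1\gamma+\frac{2s}{2s+1}\cdot\frac1{\min(\beta,\gamma)}. \tag{1.3}$$

Nothing is assumed about the shapes of the regions where the moments hold. Both (1.2) and (1.3) are minimax up to constants in the location model $\rho_j=Y_j-\theta$, with the worst case in (1.3) taken over designs as well. In that model, the usual nonparametric rate therefore survives exactly when $\beta\ge\gamma$.

The third contribution shows that selection followed by pooling cannot attain (1.2). In the location model, any procedure that chooses nonnegative weights on one subsample and averages on another gains at most a factor of order $\sqrt{\log 2N}$ from having $N$ groups.

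Section 2 explains the idea and discusses earlier work. Section 3 contains the assumptions, theorems and proofs. Section 4 concludes.

## 2 A High-Level Overview and Examples

Take three identification strategies, at most one of which fails in each group. Let $x_1,x_2,x_3$ be their estimands in a group, and suppose we must decide between $\theta=0$ and $\theta=1$. The median of the $x_j$ equals $\theta$. The median of their noisy estimates is biased, however, and averaging over groups does not remove the bias.

Consider instead the polynomial

$$1-2(x_1x_2+x_1x_3+x_2x_3)+4x_1x_2x_3 .$$

It equals $1$ if two coordinates are zero and $-1$ if two coordinates are one, whatever the third may be. It is a majority vote that has an unbiased estimator, obtained by estimating each factor from different observations. If the two candidates are $\delta$ apart and each estimate has standard error $\sigma\ge\delta$, the estimated vote has noise of order $(\sigma/\delta)^3$. Averaging $N$ votes resolves $\delta\approx\sigma N^{-1/6}$.

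This vote is fragile. At $x=(t,\epsilon,0)$ it equals $1-2t\epsilon$, so one large violation magnifies a tiny error in another moment. The remedy is to add a term $x_j(x_j-1)(1-2x_i)$, with some $i\ne j$, for each $j$. The degree stays at three, while the vote at $(t,0,0)$ becomes $1-t+t^2$. Its margin now grows with the violation. This is the source both of robustness and of the faster rates in (1.2). Section 3.2 constructs such a polynomial for every $s$ and for nonlinear moments.

> **Algorithm 1: Estimation by unbiased voting**
>
> 1. Arrange observations with equal or nearby covariates into blocks, and divide each block into folds.
> 2. For each pair of candidate parameters, estimate each block's vote, using a separate fold for each factor.
> 3. Use one more fold to downweight blocks with large violations, and add up the votes.
> 4. Report a candidate that beats every rival outside as small a neighborhood as possible.

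The closest econometric work concerns invalid moments. Andrews (1999) studies consistent moment selection. Han (2008) and Kang, Zhang, Cai, and Small (2016) use a valid majority of instruments, and Guo (2023) gives inference that allows for selection errors. Sun, Liu, and Tchetgen Tchetgen (2023) avoid selection by forming products of instruments that are valid whenever one factor is, an idea related to the vote above. In these papers a single set of moments is valid for the whole population. Here that set is an incidental parameter in the sense of Neyman and Scott (1948). Kline (2026) takes a different route and treats specification errors by empirical Bayes.

The closest statistical problem is to estimate a Gaussian location when a fixed fraction of means are shifted arbitrarily. There the gain from pooling is only logarithmic (Cai and Jin, 2010; Kotekal and Gao, 2024). Bounding the number of failures within each group makes the gain polynomial.

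Several tools are borrowed. The last step of Algorithm 1 is Birgé's (2006) method of estimation by pairwise tests. Lower bounds by moment matching follow Lepski, Nemirovski, and Spokoiny (1999). The exponent $1/(4s+2)$ also arises for mixtures with $s+1$ components (Heinrich and Kahn, 2018; Wu and Yang, 2020), although the violations here need not take finitely many values. Localizing a lower bound on a design with gaps follows Kennedy, Balakrishnan, Robins, and Wasserman (2024). To my knowledge, the voting polynomial and the rates for model (1.1) are new.

### 2.1 Examples

**Instruments in many markets.** Let $\rho_j=X_j(Y-\theta D)$, with bounded variables and first stages bounded away from zero. With $L\ge2s+1$ instruments, a different set of $s$ instruments may have direct effects in each market.

**One model on an unknown region.** Suppose each district contains $L$ cells of comparable size, and a single moment condition for a scalar parameter fails in at most $s$ of them. Multiplying the moment by the cell indicators gives (1.1). The failing cells correspond to the null leaves of a moment tree.

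**Several comparison groups.** A conditional treatment effect $\theta(z)$ may be identified from any of $L$ comparison groups, each suitable only for some values of $z$. Then $\gamma$ describes the treatment effect and $\beta$ describes the selection biases.

## 3 Econometric Theory

The analysis has four steps. We construct the vote, bound the error of the resulting estimator, and build pairs of models that are hard to distinguish. We then apply these tools to grouped data and to continuous covariates. A final subsection treats selection followed by pooling.

### 3.1 Setup: moment conditions with unknown regions of validity

Fix integers $s\ge1$ and $L\ge k:=2s+1$, and constants $\Lambda\ge2$ and $\mu\in(0,1]$. Write $P\rho(a)=E_P[\rho(W;a)]\in\mathbb R^L$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the fixed constants and dimensions in the assumptions, but not on sample sizes or on the tolerance $\eta$ below.

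**ASSUMPTION 1.** *The set $\Theta\subset\mathbb R^p$ is compact and convex, with diameter at most $\Lambda$. Each $\rho_j(w;\cdot)$ is bounded by $\Lambda$ in absolute value and is $\Lambda$-Lipschitz.*

Call a law $P$ *identifying* if, for all $a,b\in\Theta$, at least $k$ coordinates of $P\rho(a)-P\rho(b)$ have absolute value at least $\mu\|a-b\|$. Two different parameter values then cannot both violate at most $s$ moments.

**ASSUMPTION 2 (Groups).** *There are $T$ observations from each of the identifying laws $P_1,\dots,P_N$, all independent. For given $\eta\in[0,1]$, $\kappa\in(0,1/2]$ and $d\in\{0,\dots,s\}$, the parameter $\theta\in\Theta$ satisfies:*

1. *In every group $g$, at most $s$ coordinates of $P_g\rho(\theta)$ exceed $\eta$ in absolute value.*
2. *In at least $\kappa N$ groups, at least $d$ coordinates of $P_g\rho(\theta)$ have absolute value at least $\kappa T^{-1/2}$.*

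Model (1.1) is the case $\eta=0$.

A function is *$\beta$-smooth* if its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $\Lambda$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $\Lambda$. By convention, "$\infty$-smooth" means constant.

**ASSUMPTION 3 (Continuous covariates).** *There are $n$ i.i.d. observations of $W$, which includes $Z\in[-1,1]^r$. The conditional law $P_z$ is specified and identifying for every $z$ in the cube. Put $m(z,a)=P_z\rho(a)$.*

1. *$Z$ has a density bounded by $\Lambda$, and $P(\|Z\|_\infty\le t)\ge t^r/\Lambda$ for $0<t\le1$.*
2. *The Jacobian $\partial_a m(z,a)$ exists and is uniformly continuous in $(z,a)$, with a fixed modulus.*
3. *The function $\theta(\cdot)$ is $\gamma$-smooth, $0<\gamma\le\infty$, and stays at distance at least $1/\Lambda$ from the complement of $\Theta$.*
4. *The violations $v_j(z)=m_j(z,\theta(z))$ are $\beta$-smooth, $0<\beta<\infty$. At every $z$, at most $s$ of them are nonzero.*

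The lower bounds use the *location model*, in which $Y\in\{-1,1\}^L$, $\Theta=[-1,1]$ and $\rho_j(W;a)=Y_j-a$. It satisfies Assumption 1, and every law is identifying.

### 3.2 The voting polynomial and the estimator

Think of $A,B\in\mathbb R^L$ as the moments at two candidate parameters, and put $\Gamma=A-B$. For an index set $I$ of odd size, let

$$V_I=\sum_{E\subseteq I}\operatorname{sgn}(|I|-2|E|)\prod_{j\in E}A_j\prod_{j\in I\setminus E}(-B_j).$$

Define

$$H(A,B)=\sum_{\substack{J\subseteq\{1,\dots,L\}\\|J|=k}}\ \sum_{\substack{D\subseteq J\\|D|\le s}}V_I\prod_{j\in D}A_jB_j\prod_{j\in I}\Gamma_j\prod_{j\in J\setminus(D\cup I)}\Gamma_j^2, \tag{3.1}$$

where $I$ consists of the $k-2|D|$ smallest elements of $J\setminus D$.

After $V_I$ is expanded, every term is, up to sign, a product of $k$ *level factors* ($A_j$ or $B_j$) and $k$ *slope factors* ($\Gamma_j$). No index occurs more than twice among the level factors.

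**LEMMA 1.** *The polynomial is antisymmetric: $H(B,A)=-H(A,B)$. If $A$ has at most $s$ nonzero coordinates, then*

$$H(A,B)=\sum_{|J|=k}\prod_{j\in J}(A_j^2-A_j\Gamma_j+\Gamma_j^2)\ \ge\ 2^{-k}\sum_{|J|=k}\prod_{j\in J}(A_j^2+\Gamma_j^2).$$

*Proof:* Exchange $A$ and $B$, and replace $E$ by $I\setminus E$. This multiplies $V_I$ by $-(-1)^{|I|}=1$. The product $\prod_I\Gamma_j$ changes sign, and the other factors are unchanged.

Now let $A$ have at most $s$ nonzero coordinates. The summand for $D$ vanishes unless $D$ lies in the support of $A$. In that case $I$ contains at most $s-|D|<|I|/2$ elements of the support. Every nonzero term of $V_I$ then has $\operatorname{sgn}=+1$, so $V_I=\prod_I\Gamma_j$. In both cases the summand equals $\prod_DA_jB_j\prod_{J\setminus D}\Gamma_j^2$.

This expression is zero for $|D|>s$, so we may sum it over all $D\subseteq J$. The result is $\prod_J(A_jB_j+\Gamma_j^2)$, which is the stated product. The inequality follows from $|A_j\Gamma_j|\le(A_j^2+\Gamma_j^2)/2$. Q.E.D.

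We describe the estimator in a form that covers both sampling schemes. Let $\mathcal A\subset\mathbb R^{p'}$ be compact, with diameter at most $\Lambda$. Let $\psi(W;a)\in\mathbb R^L$ have coordinates that are bounded by $\Lambda$ and $\Lambda$-Lipschitz in $a\in\mathcal A$. There are $M$ blocks, and all observations are independent. Block $i$ contains:

- $k$ *level folds* of $\ell$ observations each, drawn from a law $P_i$;
- $k$ *slope folds* of $\ell$ observations each, drawn from a law $P_i'$;
- one *pilot fold* of $\ell-1$ observations, drawn from $P_i$.

Put $\sigma=\ell^{-1/2}$. Define $\widehat H_i(a,b)$ from the expanded form of (3.1) as follows. In each term, replace the level factors $A_j$ and $B_j$ by sample means of $\psi_j(W;a)$ and $\psi_j(W;b)$, using a different level fold for each factor. Replace the slope factors by sample means of $\psi_j(W;a)-\psi_j(W;b)$, using a different slope fold for each.

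Let $\tilde\psi_{ij}(a)$ be the pilot mean of $\psi_j(W;a)$, taken to be zero if $\ell=1$. Set

$$w_i(a,b)=\prod_{j=1}^L\left(1+\frac{\tilde\psi_{ij}(a)^2+\tilde\psi_{ij}(b)^2}{\sigma^2+\|a-b\|^2}\right)^{-1}.$$

Finally, let $\chi_i(a,b)\in[0,1]$ be nonrandom symmetric cutoffs, continuous for $a\ne b$. They will equal one for grouped data. The total vote for $a$ against $b$ is

$$S(a,b)=\sum_{i=1}^M\chi_i(a,b)\,w_i(a,b)\,U_i(a,b),\qquad U_i(a,b)=\widehat H_i(a,b)-\widehat H_i(b,a).$$

It is continuous and antisymmetric. Define

$$R(a)=\max\{\|b-a\|:\ b\in\mathcal A,\ S(a,b)\le0\}.$$

The function $R$ is upper semicontinuous, so a fixed dense sequence in $\mathcal A$ contains a point with $R\le\inf R+(\ell M)^{-1}$. Let $\hat a$ be the first such point. Antisymmetry gives $\|a-b\|\le\max\{R(a),R(b)\}$ for every pair. Hence

$$\|\hat a-a\|\le R(a)+(\ell M)^{-1}\qquad\text{for every }a\in\mathcal A. \tag{3.2}$$

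### 3.3 A finite-sample error bound

We use two standard inequalities. The first follows from the Marcinkiewicz–Zygmund inequality: for $q\ge2$ and independent centered variables,

$$\Big\|\sum_iX_i\Big\|_q\le C_q\Big(\sum_i\|X_i\|_q^2\Big)^{1/2}. \tag{3.3}$$

For the second, let $X$ be a process with continuous paths on a subset of a ball of radius $2u$ in $\mathbb R^{p'}$. Define

$$\|X\|_*=\sup_b\|X(b)\|_q+u\sup_{b\ne b'}\frac{\|X(b)-X(b')\|_q}{\|b-b'\|}.$$

If $q>p'$, chaining (van der Vaart and Wellner, 1996, Corollary 2.2.5) gives

$$\big\|\sup_b|X(b)|\big\|_q\le C_{q,p'}\|X\|_*. \tag{3.4}$$

Note also that $\|XY\|_*\le\|X\|_*\|Y\|_*$ when $X$ and $Y$ are independent.

**LEMMA 2.** *There is $\epsilon_0=\epsilon_0(s,L,\Lambda,\mu)\in(0,1]$ with the following property. Let $a^*\in\mathcal A$, $\eta\ge0$, $\kappa>0$ and $0\le d\le s$. Suppose that for every block $i$ and every $b\ne a^*$:*

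1. *At most $s$ coordinates of $P_i\psi(a^*)$ exceed $\eta$ in absolute value.*
2. *Every coordinate of $(P_i-P_i')(\psi(a^*)-\psi(b))$ is at most $\epsilon_0\|b-a^*\|$ in absolute value.*
3. *If $\chi_i(a^*,b)>0$, at least $k$ coordinates of $P_i(\psi(a^*)-\psi(b))$ are at least $\mu\|b-a^*\|$ in absolute value. For each $u>0$, the function $\chi_i(a^*,\cdot)$ is $(\Lambda/u)$-Lipschitz on $\{\|b-a^*\|\ge u\}$.*
4. *At least $\kappa M$ blocks have both $\chi_i(a^*,b)=1$ and at least $d$ coordinates of $P_i\psi(a^*)$ of absolute value at least $\kappa\sigma$.*

*Then*

$$E\|\hat a-a^*\|\le C\left(\eta+\sigma M^{-1/(2(k-2d))}\right).$$

*Proof:* Fix $u>0$ with $\eta/\epsilon_0\le u\le\Lambda$. Consider the shell of points $b$ for which $\Delta:=\|b-a^*\|$ lies in $[u,2u]$. Put $\tau=\sigma+u$. For block $i$, write $A=P_i\psi(a^*)$, $B=P_i\psi(b)$, $\Gamma=A-B$ and

$$\Pi_i(x)=\prod_{j=1}^L(1+A_j^2/x^2).$$

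*Step 1: the expected vote.* Suppose $\chi_i(a^*,b)>0$. Obtain $A^\circ$ from $A$ by setting to zero every coordinate of size at most $\eta$, and let $B^\circ=A^\circ-\Gamma$. At most $s$ indices have $|A_j|>\Delta$. Take all of them, and complete them to a set $J$ of size $k$ using indices with $|\Gamma_j|\ge\mu\Delta$. Keeping only this $J$ in Lemma 1 gives

$$H(A^\circ,B^\circ)\ge2^{-k-L}\mu^{2k}\Delta^{2k}\Pi_i(\Delta).$$

The folds are independent, so the expectation of each term of $\widehat H_i(a^*,b)$ is the product of the means of its factors. By conditions 1 and 2, each mean is within $\epsilon_0\Delta$ of the corresponding factor of $H(A^\circ,B^\circ)$. A level factor with index $j$ has size at most $C(\Delta+|A_j|)$, and a slope factor has size at most $C\Delta$. Since each index occurs at most twice among the level factors,

$$|E\widehat H_i(a^*,b)-H(A^\circ,B^\circ)|\le C\epsilon_0\Delta^{2k}\Pi_i(\Delta),$$

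where $C$ depends only on $s,L,\Lambda$. The same bound compares $E\widehat H_i(b,a^*)$ with $H(B^\circ,A^\circ)=-H(A^\circ,B^\circ)$. For $\epsilon_0$ small enough, it follows that

$$EU_i(a^*,b)\ge c\,u^{2k}\Pi_i(u). \tag{3.5}$$

*Step 2: the weights.* Let

$$\zeta_i=\prod_{j=1}^L\left(1+(\tilde\psi_{ij}(a^*)-A_j)^2/\sigma^2\right),\qquad\bar\zeta=M^{-1}\sum_i\zeta_i.$$

Each moment of $\zeta_i$, and hence of $\bar\zeta$, is bounded by a constant. This follows from (3.3) if $\ell\ge2$ and from boundedness if $\ell=1$.

We have $|\tilde\psi_{ij}(b)-\tilde\psi_{ij}(a^*)|\le\Lambda\Delta$ and $\sigma^2+\Delta^2\asymp\tau^2$. The inequality $1+x^2\le2(1+y^2)(1+(x-y)^2)$ therefore gives, throughout the shell,

$$\frac{c}{\zeta_i\Pi_i(\tau)}\le w_i(a^*,b)\le\frac{C\zeta_i}{\Pi_i(\tau)}. \tag{3.6}$$

Each factor of $w_i$ is the squared ratio of two functions that are $C$-Lipschitz in $b$ and at least $\tau/\sqrt2$ on the shell. Thus $\log w_i$ is $(C/\tau)$-Lipschitz there. Fix $q>\max(p',4)$. Together with condition 3, this yields $\|\chi_iw_i\|_*\le C/\Pi_i(\tau)$.

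*Step 3: the signal.* Each factor of $\Pi_i(u)/\Pi_i(\tau)$ equals

$$\frac{\tau^2}{u^2}\cdot\frac{u^2+A_j^2}{\tau^2+A_j^2}.$$

This is always at least one. It is at least $c\tau^2/u^2$ when $|A_j|\ge\kappa\sigma$. By Cauchy–Schwarz, any set of at least $\kappa M$ blocks has $\sum1/\zeta_i\ge\kappa^2M/\bar\zeta$. Combining (3.5), (3.6) and condition 4 gives, for all $b$ in the shell,

$$\sum_i\chi_iw_i\,EU_i\ \ge\ c\,M\,u^{2k-2d}\tau^{2d}/\bar\zeta. \tag{3.7}$$

*Step 4: the noise.* Split each sample mean into its expectation and a centered part. By (3.3) and the Lipschitz condition, their norms $\|\cdot\|_*$ obey these bounds:

| Factor | Expectation | Centered part |
|---|---|---|
| Level, index $j$ | $C\tau(1+\lvert A_j\rvert/\tau)$ | $C\sigma$ |
| Slope | $Cu$ | $C\sigma u\le C'u\sigma/\tau$ |

The last inequality uses $\tau\le1+\Lambda$. Every term in the expansion of $U_i-EU_i$ contains at least one centered part, and $\sigma\le\tau$. Independence of the folds gives

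$$\|U_i-EU_i\|_*\le C\sigma\tau^{k-1}u^k\,\Pi_i(\tau).$$

The processes $X_i=\chi_iw_i(U_i-EU_i)$ are independent. They are centered because the pilot fold is independent of the other folds. Step 2 gives $\|X_i\|_*\le C\sigma\tau^{k-1}u^k$. By (3.3) and (3.4),

$$\Big\|\sup_b\Big|\sum_iX_i(b)\Big|\Big\|_q\le C\sqrt M\,\sigma\tau^{k-1}u^k. \tag{3.8}$$

*Step 5: all shells.* Put $k'=k-2d\ge1$ and $\delta_0=\sigma M^{-1/(2k')}$. If $S(a^*,b)\le0$ somewhere in the shell, the supremum in (3.8) is at least the right side of (3.7). Apply Markov's inequality to the square of $\bar\zeta$ times that supremum, and then Cauchy–Schwarz. The event has probability at most

$$C\left(\frac{\sigma\tau^{k'-1}}{u^{k'}\sqrt M}\right)^2\le C\left(\frac{(\sigma/u)^{k'}+\sigma/u}{\sqrt M}\right)^2\le C(\delta_0/u)^2,$$

where the last step holds for $u\ge\delta_0$. Summing over dyadic shells gives $P(R(a^*)>u)\le C(\delta_0/u)^2$ for all $u\ge\max(\delta_0,\eta/\epsilon_0)$. Integrate this bound and use (3.2), noting that $(\ell M)^{-1}\le\delta_0$. Q.E.D.

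### 3.4 Models that are hard to distinguish

The vote has $2s+1$ level factors. The next lemma shows that no polynomial of lower degree can do its job. In this subsection $s=0$ is allowed. Let $\mathcal X_0^s$ be the set of vectors with at most $s$ nonzero coordinates, and let $\mathcal X_1^s=\mathbf 1+\mathcal X_0^s$.

**LEMMA 3.** *For $L\ge2s+1$, there are finitely supported probability measures $\nu_0$ on $\mathcal X_0^s\subset\mathbb R^L$ and $\nu_1$ on $\mathcal X_1^s\subset\mathbb R^L$ whose joint moments agree through total degree $2s$.*

*Proof:* We first prove a claim: if a polynomial $f$ of degree at most $2s$ is nonnegative on $\mathcal X_0^s$ and nonpositive on $\mathcal X_1^s$, then it vanishes on both. This is clear for $s=0$, and we proceed by induction on $s$.

Fix a coordinate $j$ and write $f=\sum_ex_j^ef_e(x_{-j})$. If $x_{-j}\in\mathcal X_i^{s-1}$, the whole line obtained by varying $x_j$ lies in $\mathcal X_i^s$. Suppose some $f_e$ with $e\ge1$ is not identically zero on $\mathcal X_0^{s-1}\cup\mathcal X_1^{s-1}$, and take the largest such $e$.

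- If $e=1$, then $f$ changes sign on one of these lines, which is impossible.
- If $e\ge2$, let $x_j\to+\infty$. This shows that $f_e\ge0$ on $\mathcal X_0^{s-1}$ and $f_e\le0$ on $\mathcal X_1^{s-1}$. Since $f_e$ has degree at most $2s-2$, the induction hypothesis makes it vanish on both, a contradiction.

So $f$ is constant on all these lines. Moving one coordinate at a time gives $f=f(0)$ on $\mathcal X_0^s$ and $f=f(\mathbf 1)$ on $\mathcal X_1^s$.

Every monomial of $f-f(0)$ must then involve at least $s+1$ variables. Hence the derivative of $t\mapsto f(t\mathbf 1)$ has a zero of order at least $s$ at $t=0$, and likewise at $t=1$. Its degree is at most $2s-1$, so it is zero. Thus $0\le f(0)=f(\mathbf 1)\le0$, which proves the claim.

Now let $\Phi(x)$ list all monomials of degree at most $2s$. Any two disjoint nonempty convex sets in Euclidean space admit an affine function that is nonnegative on one, nonpositive on the other, and not identically zero on their union (Rockafellar, 1970, Theorem 11.3). By the claim, the convex hulls of $\Phi(\mathcal X_0^s)$ and $\Phi(\mathcal X_1^s)$ must therefore meet. A common point supplies $\nu_0$ and $\nu_1$. Q.E.D.

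For $f\in\mathbb R^L$ with $\|f\|_1\le1/2$, let $Q_f$ put mass $2^{-L}(1+f'y)$ on each $y\in\{-1,1\}^L$. Its mean is $f$.

**LEMMA 4.** *Let $\alpha_1,\dots,\alpha_T\in[0,\alpha]$, where $\alpha$ is below a small constant depending on $s$ and $L$. Let $\mathbf Q_i$ be the law of $T$ observations obtained by drawing $X\sim\nu_i$ and then drawing $Y_t\sim Q_{\alpha_tX}$ independently. Then*

$$\mathrm{KL}(\mathbf Q_1,\mathbf Q_0)\le C\sum_{e\ge2s+1}\binom Te(C\alpha)^{2e}.$$

*Proof:* Fix an atom $x^*$ of $\nu_0$, and let $\mathbf Q_*$ be the law of the observations given $X=x^*$. The likelihood ratio of $x$ to $x^*$ is

$$\prod_t\big(1+\alpha_t(x-x^*)'\xi_t\big),\qquad \xi_t=Y_t/(1+\alpha_tx^{*\prime}Y_t).$$

Under $\mathbf Q_*$ the vectors $\xi_t$ are independent, centered and bounded. Expand the product over subsets of $\{1,\dots,T\}$, and integrate against $\nu_1-\nu_0$. By Lemma 3, subsets of size at most $2s$ contribute zero. A subset of size $e$ contributes a term bounded by $2(C\alpha)^e$. Terms from different subsets are orthogonal under $\mathbf Q_*$.

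Finally, $\mathbf Q_0\ge\nu_0(\{x^*\})\mathbf Q_*$, so

$$\mathrm{KL}(\mathbf Q_1,\mathbf Q_0)\le\chi^2(\mathbf Q_1,\mathbf Q_0)\le\frac1{\nu_0(\{x^*\})}E_*\left(\frac{d\mathbf Q_1}{d\mathbf Q_*}-\frac{d\mathbf Q_0}{d\mathbf Q_*}\right)^2.$$

The expansion bounds the right side as stated. Q.E.D.

We combine this with Le Cam's bound. If two priors fix the target at values $\alpha$ apart, and the resulting laws of the data have Kullback–Leibler divergence at most $1/2$, then every estimator has worst-case expected error at least $\alpha/4$.

### 3.5 The minimax rate with grouped data

**THEOREM 1.** *(a) Under Assumptions 1 and 2 with $T\ge4s+2$, there is an estimator, not depending on $d$, $\kappa$ or $\eta$, such that*

$$E\|\hat\theta-\theta\|\le C\left(\eta+T^{-1/2}N^{-1/(4(s-d)+2)}\right).$$

*(b) In the location model, for all $N,T\ge1$,*

$$\inf_{\hat\theta}\sup E|\hat\theta-\theta|\ge c\left(\eta+T^{-1/2}N^{-1/(4(s-d)+2)}\right),$$

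*where the supremum is over laws and parameters satisfying Assumption 2. If $T\le2(s-d)$, the left side is at least $c$ for every $N$.*

*Proof:* (a) Make one block from each group, with $\ell=\lfloor(T+1)/(2k+1)\rfloor\ge1$. Take $\psi=\rho$, $\mathcal A=\Theta$, $P_i'=P_i$ and $\chi_i=1$. Since $\ell\asymp T$, Lemma 2 applies at $a^*=\theta$ with $M=N$, after reducing $\kappa$ by a constant factor.

(b) Set the first $d$ coordinates of $Y$ equal to one in every group. This satisfies Assumption 2.2 whenever $\theta\le1/2$. Apply Lemmas 3 and 4 to the other $L-d$ coordinates, with $s-d$ in place of $s$. Put $k'=2(s-d)+1$.

Under hypothesis $i\in\{0,1\}$, let $\theta=i\alpha$. Draw $X_g\sim\nu_i$ independently across groups, and give the remaining coordinates in group $g$ the law $Q_{\alpha X_g}$. At most $s$ moments fail in each group. For $\alpha=c_0T^{-1/2}N^{-1/(2k')}$ with $c_0$ small, the divergence between the two hypotheses is at most

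$$CN\sum_{e\ge k'}\frac{(CT\alpha^2)^e}{e!}\le Cc_0^{2k'}\le\tfrac12.$$

Le Cam's bound gives the second term. If $T<k'$, the sum in Lemma 4 vanishes, so $\alpha$ can be a fixed constant.

For the first term, give the last $L-d$ coordinates mean zero. The same data are then compatible with both $\theta=0$ and $\theta=\eta/2$. Q.E.D.

### 3.6 The minimax rate for a heterogeneous parameter

**THEOREM 2.** *Let $\delta=n^{-1/(2+r/\bar\beta)}$, with $\bar\beta$ as in (1.3) and $1/\infty=0$.*

*(a) Under Assumptions 1 and 3, there is an estimator, depending on $\beta$, $\gamma$ and the constants in those assumptions, such that $E\|\hat\theta-\theta(0)\|\le C\delta$.*

*(b) In the location model with $\Lambda\ge2^r$, every estimator has worst-case expected error at least $c\delta$ over the laws satisfying Assumption 3.*

*Proof of (a):* If $\beta>\gamma$, replace $\beta$ by $\gamma$ and enlarge $\Lambda$. So assume $\beta\le\gamma$. We may take $n$ large. Put

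$$h_1=\delta^{1/\gamma},\qquad h_2=\delta^{1/\beta},\qquad\lambda=nh_2^r,\qquad N_0=\lceil h_1/h_2\rceil^r.$$

The definition of $\bar\beta$ gives

$$N_0\lambda^k\asymp\delta^{-2k},\qquad nh_1^r\ge\delta^{-2}. \tag{3.9}$$

Divide the window $[-h_1,h_1]^r$ into $K^r$ equal *coarse* cubes, where $K$ is a large constant chosen below. Divide each coarse cube into $N_0$ equal *fine* cubes.

Let $\mathcal A$ consist of the polynomials in $z/h_1$ of degree less than $\gamma$ that map the window into $\Theta$. Use constants if $\gamma=\infty$. Give $\mathcal A$ the Euclidean norm of the coefficients. Let $\psi(W;a)=\rho(W;a(Z))$, and let $a^*\in\mathcal A$ be the Taylor polynomial of $\theta$ at zero. We verify the conditions of Lemma 2, with enlarged $\Lambda$, when $P_i$ and $P_i'$ are the conditional laws on two fine cubes of the same coarse cube.

*Step 1: approximate validity.* There are finitely many failure patterns. So in each fine cube, some $L-s$ violations vanish together on a set of positive Lebesgue measure. The gradient of a $C^1$ function is zero almost everywhere on its zero set. Applying this repeatedly, we find a point of the cube where these violations and all their derivatives of order less than $\beta$ vanish.

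Taylor's theorem bounds these violations by $Ch_2^\beta$ on the whole fine cube. Also $\|a^*(z)-\theta(z)\|\le C\delta$ on the window. Condition 1 holds with $\eta=C\delta$.

*Step 2: slopes and cutoffs.* Call a coarse cube *heavy* if its probability is at least $h_1^r/(2\Lambda K^r)$. By Assumption 3.1, the heavy cubes have total probability at least $h_1^r/(2\Lambda)$. They therefore fill at least a fraction $2^{-r-1}\Lambda^{-2}$ of the window.

A nonzero polynomial vanishes on a null set, and the unit sphere of coefficients is compact. So there is $\kappa_0>0$, independent of $K$, such that for every nonzero polynomial $e$ of the given degree, the set $\{z:\|e(z)\|<3\kappa_0\|e\|\}$ fills a smaller fraction than this. Within a coarse cube, $e$ varies by at most $C\|e\|/K$. For large $K$, some heavy cube $Q$ thus has $\|e(z_Q)\|\ge2\kappa_0\|e\|$ at its center $z_Q$.

Give the blocks in a coarse cube $Q$ the cutoff

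$$\chi_Q(a,b)=\min\left\{1,\left(\frac{\|a(z_Q)-b(z_Q)\|}{\kappa_0\|a-b\|}-1\right)_+\right\}.$$

It has the required Lipschitz property, with a constant independent of $K$. For each $b\ne a^*$, the cutoff $\chi_Q(a^*,b)$ equals one on some heavy cube.

With $e=a^*-b$, write

$$m(z,a^*(z))-m(z,b(z))=\left[\int_0^1\partial_am\big(z,b(z)+te(z)\big)\,dt\right]e(z).$$

By Assumption 3.2, this varies within a coarse cube by at most $\epsilon_K\|e\|$, where $\epsilon_K\to0$ as $K\to\infty$. If $\chi_Q(a^*,b)>0$, at least $k$ of its coordinates have size at least $\mu\kappa_0\|e\|$ at $z_Q$. Fixing $K$ large therefore gives conditions 2 and 3, with $\mu$ replaced by $\min(1,\mu\kappa_0/2)$.

*Step 3: forming blocks.* Let $\ell=\max(1,\lfloor c_1\lambda\rfloor)$ for a small constant $c_1$. A *packet* is a set of $(k+1)\ell-1$ observations in one fine cube. We claim there is an integer $M_0\asymp N_0\min(1,\lambda)^k$ such that every heavy cube contains $2M_0$ disjoint packets, except with probability $C\exp(-c\delta^{-2})$.

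Suppose first that $\lambda\ge1/c_1$. By the Chernoff bound and (3.9), every heavy cube contains at least $c\lambda N_0$ observations with the required probability. Less than one packet is left over in each fine cube. For small $c_1$ there are thus at least $2N_0$ packets, and we take $M_0=N_0$.

Suppose instead that $\lambda<1/c_1$. A packet now has $k$ observations. By the density bound, a fixed fraction of the fine cubes in a heavy cube have probability of order $h_2^r$. Each of them contains a packet with probability at least $c\lambda^k$. Increasing indicators of distinct multinomial counts are negatively associated, so their sum satisfies the Chernoff bound (Dubhashi and Ranjan, 1998). The claim follows from (3.9).

In each coarse cube with at least $2M_0$ packets, pair $2M_0$ of them into $M_0$ blocks, using only the cube labels and the order of the observations. The first packet of a pair supplies the level and pilot folds. The second supplies the slope folds.

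Condition on the cube labels and on the event in the claim. The observations are independent, with the required laws. Moreover $M_0\le M\le K^rM_0$, so condition 4 holds with $d=0$ and $\kappa=K^{-r}$. By (3.9), $\ell^kM\asymp\delta^{-2k}$. Lemma 2 gives conditional expected error at most $C\delta$ for $\hat\theta=\hat a(0)$.

If no block can be formed, report any point of $\Theta$. The exceptional event contributes at most $C\exp(-c\delta^{-2})$ to the risk. Q.E.D.

*Proof of (b):* Let $h_1=\delta^{1/\gamma}$. Rescale a fixed infinitely differentiable bump to obtain $\varphi$ with values in $[0,1]$, support in $[-h_1,h_1]^r$, and $\varphi(0)=1$. Take $\varphi\equiv1$ if $\gamma=\infty$. Under hypothesis $i\in\{0,1\}$, set $\theta(z)=i\,c_0\delta\varphi(z)$. This is $\gamma$-smooth for small $c_0$.

If $\beta>\gamma$, take $Z$ uniform and $Y\mid Z=z\sim Q_{\theta(z)\mathbf 1}$. There are no violations. The divergence is at most $Cnh_1^rc_0^2\delta^2=Cc_0^2$, and Le Cam's bound applies.

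If $\beta\le\gamma$, tile $[-1,1]^r$ by cubes $Q$ of side $2h_2$, where $h_2\asymp\delta^{1/\beta}$ and $1/h_2$ is an odd integer. Let $Z$ be uniform on the union of the concentric cubes of side $h_2$. Its density is at most one, and $P(\|Z\|_\infty\le t)\ge(2t/3)^r$.

Let $\varphi_Q$ be a rescaled smooth bump that equals one on the inner cube and vanishes near the boundary of $Q$. Under hypothesis $i$, draw $X_Q\sim\nu_i$ independently across cubes. For $z\in Q$, put

$$v(z)=c_0\delta\,\varphi(z)\varphi_Q(z)\,(X_Q-i\mathbf 1),\qquad Y\mid Z=z\ \sim\ Q_{\theta(z)\mathbf 1+v(z)}.$$

At most $s$ violations are nonzero at any point. They are $\beta$-smooth for small $c_0$, because $h_2\le Ch_1$ and $\delta\asymp h_2^\beta$. So Assumption 3 holds.

On the support of $Z$, the conditional mean is $c_0\delta\varphi(z)X_Q$ under either hypothesis. Given the covariates, Lemma 4 therefore applies in each cube. At most $C(h_1/h_2)^r$ cubes meet the support of $\varphi$. The number $T_Q$ of observations in a cube satisfies $E\binom{T_Q}e\le(nh_2^r)^e/e!$. The total divergence is at most

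$$C(h_1/h_2)^r\sum_{e\ge k}\frac{(Cc_0^2\,nh_2^r\delta^2)^e}{e!}\le Cc_0^{2k},$$

since $(nh_2^r\delta^2)^k\asymp(h_2/h_1)^r\le C$. Le Cam's bound completes the proof. Q.E.D.

### 3.7 Why selecting and then pooling falls short

Return to the grouped location model. A *select-then-pool* estimator uses the first $T_1<T$ observations of all groups to choose weights $\omega_{gj}\ge0$ that sum to one. It reports $\sum_{g,j}\omega_{gj}\bar Y_{gj}$, where the means use the remaining observations. The rule for choosing the weights is arbitrary. It may, for example, be a tree that discards the moments it judges invalid.

**THEOREM 3.** *In the location model under Assumption 2 with $\eta=d=0$, every select-then-pool estimator has worst-case expected error at least*

$$\frac{c}{\sqrt{T\min(T,\log2N)}}.$$

*Proof:* Let $\theta=0$ and $\alpha=\frac14\{T\min(T,\log2N)\}^{-1/2}$. Independently in each group, choose one index uniformly. Use the law $Q_f$, where $f$ equals $\alpha$ at that index and zero elsewhere.

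The posterior probability that $j$ is the chosen index in group $g$ is proportional to $\prod_{t\le T_1}(1+\alpha Y_{gtj})$. The logarithm of this product is at most $\alpha|\sum_tY_{gtj}|+\alpha^2T$ in absolute value. Each sum is always at most $T$ in size. By Hoeffding's inequality, with probability at least $1/2$ all the sums are also at most $\alpha T+C\sqrt{T\log2N}$.

On that event all the logarithms are bounded by $C$, so every posterior probability is at least $c$. The conditional mean of the estimator is then at least $c\alpha$. Off that event it is nonnegative. Its bias, averaged over the prior, is therefore at least $c\alpha/2$. Q.E.D.

Take $s=1$ and fix $T\ge6$. The laws in this proof then satisfy Assumption 2 with $d=1$ and $\kappa=1/(4\sqrt T)$. On these same laws, unbiased voting converges at rate $N^{-1/2}$, while every select-then-pool estimator has worst-case error bounded away from zero.

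## 4 Conclusion

When moment conditions are redundant enough and only a bounded number fail at each covariate value, a parameter can be estimated without finding where any of them holds. Under the stated assumptions, Theorems 1 and 2 bound the cost of that ignorance for nonlinear models and show that the bounds are exact in the location model. With groups, the cost is governed by the number of violations that can hide below the local noise. With continuous covariates, it depends on how much rougher the violations are than the parameter.

Several questions remain open. The results are rates with unoptimized constants, and they do not supply a limiting distribution. The estimator uses a known bound $s$ and, with continuous covariates, known smoothness. For $d=0$, consistency with group sizes $2s<T<4s+2$ is not settled here. Finally, the least favorable design in Theorem 2 has gaps, and I have not shown that the same lower bound holds when $\beta<\gamma$ and the density is bounded away from zero.
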